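# Exact Energy Exponents for Capacity-Approaching VLSI Decoders with Few Pins or Perimeter Pins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least energy per bit needed to decode near capacity in the Thompson VLSI model is determined, up to subpolynomial factors, as a function of the number and placement of the pins. The channel is binary-input and symmetric, with finite output alphabet and capacity $0<C<1$. The decoder reads each symbol once and has data-independent input, output and activity schedules. Idle hardware costs nothing. Let the rate be at least $C(1-1/\chi)$ and the block error probability at most $2^{-L}$, with $\chi$ and $L$ sufficiently large. Minimized over all codes, block lengths and layouts, the energy per bit with $p$ pins is $\sqrt L\,(1+\chi/\sqrt p)$. If the pins lie on the perimeter of a rectangular chip, it is $\sqrt L\,(\sqrt\chi+\chi/\sqrt p)$. The lower bounds hold up to constant factors. Pruned polar codes meet them within a factor $O((\chi^2L)^\eta)$ for every fixed $\eta>0$. Within the same factor, these codes can be encoded through one pin with energy $\sqrt L$ per bit.

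## I. Introduction

Blake and Kschischang [1] studied how the energy of coding circuits grows with the reciprocal gap to capacity $\chi=(1-R/C)^{-1}$. For a class of circuits implementing Arıkan's polar codes at fixed error probability, they placed the energy per block between $\Omega(\chi^{5.325})$ and $O(\chi^{7.05}\log^4\chi)$. They observed that the lower bounds valid for all codes are far smaller. This leaves open how much of the cost is due to the polar construction and how much is unavoidable.

We show that the answer depends on the pins. The table gives the optimal decoding energy over all codes, at any fixed and sufficiently small block error probability. It applies to finite binary-input symmetric channels with $0<C<1$, and to circuits that read each symbol once and follow a fixed schedule.

| Pins | Energy per bit | Energy per block |
|---|---|---|
| A bounded number | $\chi^{1+o(1)}$ | $\chi^{3+o(1)}$ |
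| Any number, on the perimeter | $\chi^{1/2+o(1)}$ | $\chi^{5/2+o(1)}$ |
| Any number, anywhere | $\chi^{o(1)}$ | $\chi^{2+o(1)}$ |

The first two rows are the main results. They give lower bounds on energy per bit that are polynomial in $\chi$, where the corresponding general bounds of [2] are logarithmic. They hold however small the switching activity factor $q$ is. If activity may depend on the data, they lose at most a factor $\log(2/q)$. We also determine the dependence on the error probability and on every intermediate number of pins.

Large area alone does not imply large energy here, since most of the circuit may stay idle. We show instead that a constant fraction of the message information must travel far from the pins, unless different parts of the chip communicate heavily. Balancing these two costs gives the exponent $1/2$ for perimeter pins.

Section II reviews related work and Section III defines the model. Sections IV and V prove the lower and upper bounds, and Section VI combines them. Section VII lists open questions.

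*Notation:* Logarithms are base 2, and $[N]=\{1,\dots,N\}$. The subvector of $y$ indexed by $I$ is $y(I)$. Distances are $\ell_1$ distances. Implied constants may depend on the channel and on the memory of a single node. In the upper bounds they may also depend on $\eta$.

## II. Prior Related Work

The circuit model is due to Thompson [5], and perimeter pins are a classical assumption [10]. For fully parallel decoders, lower bounds of order $\sqrt{\log(1/P_{\mathrm e})}$ per bit appear in [3], [6], [7]. Blake [4] matches them up to polylogarithmic factors on a suitable binary symmetric channel, without approaching capacity. He allows inputs in the interior of the circuit and notes that physical designs may confine them to the perimeter.

The closest lower bounds are those of [2], which assume $q=1$. Per bit they are $\Omega(\sqrt{\log\chi})$ for fully parallel decoders and $\Omega(\log\chi)$ for a bounded number of output pins. For a growing number of pins, under a regularity condition, they are $\Omega((\log\chi)^{1/5})$. Streaming decoders with little memory are studied in [13], for adversarial noise.

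Our lower bound borrows concentric cuts and randomly shifted grids from Grover [7], and the division of a computation into phases from Hong and Kung [9]. It uses a change of channel law, as in [8], and the near-independence of the channel outputs of a good code [11]. The new step is Lemma 2, which applies even when the phases run concurrently and exchange messages.

Our codes combine known ingredients. These are polarization [14], large kernels adapted to each synthetic channel [15], [16], and pruning [17], [18], [19]. Lemma 3 is a potential-function form, in the style of [20], of the kernel analysis of Wang and Duursma [16]. The contribution of Section V is the layouts and their energy. For a bounded number of pins, the exponent of the decoder upper bound is also what one expects from running the codes of [15], [16] on the mesh of [1].

## III. Computational Model

Fix a binary-input symmetric memoryless channel $W$ with finite output alphabet $\mathcal Y$ and capacity $0<C<1$. Let $Q$ be its output distribution under a uniform input, and discard outputs with $Q(y)=0$. Since $C<1$, some output $y_0$ satisfies
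$$w:=\min_x W(y_0|x)>0 .$$

**Definition 1.** A *$(\chi,L)$-scheme* consists of a map from a uniform message $M\in\{0,1\}^k$ to a codeword $X\in\{0,1\}^N$, and a decoder computing an estimate $\hat M$ from the channel output $Y$, such that
$$k/N\ge C(1-1/\chi),\qquad \Pr(\hat M\ne M)\le2^{-L}.$$
The code need not be linear and $N$ is unrestricted. We always take $\chi,L\ge2$, so that $CN/2\le k\le N$.

A circuit consists of nodes and wires on a grid of unit squares, as in [1], [2]. Nodes occupy distinct squares, are deterministic, and start in fixed states. Each stores at most a constant number $b$ of bits, including latches. A wire carries one bit per clock cycle from one node to another. A bidirectional wire counts as two wires, and at most four wires pass through a square.

Each channel output is injected once, and each bit of $\hat M$ is emitted once, at a prescribed node and cycle. These nodes are the input and output *pins*. A pin handles at most one symbol per cycle and is active when it does so. Any buffer used to reread a symbol is part of the circuit. A circuit has *perimeter pins* if its pins lie on the boundary of an axis-parallel rectangle containing it.

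With area $A$ and $T$ clock cycles, the energy is $E=qAT$, the number of active squares summed over all cycles.

**Definition 2.** A circuit is *scheduled* if the nodes and wires active in each cycle are fixed in advance. Inactive wires carry nothing, and inactive nodes keep their contents for free. This includes all circuits with $q=1$. In a *data-driven* circuit, a wire is active when its value changes, a node is active when its inputs or state change, and $E$ and $q$ are expectations.

For the lower bounds, we list a computation as a fixed sequence of *steps*, consistent with time. A step is an injection, an emission, a local update, or a one-bit *transmission* between two nodes. In a data-driven circuit, each wire is regarded as transmitting, in every cycle, the indicator that its value has changed. Its endpoints remember the current value.

**Definition 3.** The *length* of a transmission is the distance between its endpoints. Its *weight* is $1$ in a scheduled circuit, and is the entropy of the transmitted bit in a data-driven circuit. Let $\beta$ be the sum of length times weight over all transmissions, and put $\rho=1+\beta/N$.

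**Lemma 1.** *A scheduled decoder has $\rho=O(E/k)$. A data-driven decoder has $\rho=O\big((E/k)\log(2/q)\big)$.*

*Proof.* The injections give $E\ge N\ge k$. In the scheduled case $\beta\le4E$. In the data-driven case, a change of probability $\pi$ has entropy at most $\pi\log(e/\pi)$, a concave increasing function on $[0,1]$. The total length of all transmissions is at most $4AT$, and the sum of length times $\pi$ is at most $4qAT$. Jensen's inequality gives $\beta\le4qAT\log(e/q)$. ∎

## IV. Decoder Lower Bounds

A tilde marks probabilities, expectations, entropies and mutual informations conditioned on $\hat M=M$. This event has probability at least $1/2$, so for every random variable $U$,
$$\tilde P\le2P,\qquad \tilde H(U)\le2H(U),\qquad \tilde H(\hat M)\ge k-1.\tag{1}$$

### A. Windows

A window is a part of the computation that starts in a state $\Gamma_j$, reads the symbols in $I_j$, receives messages $F_j$ from elsewhere, and emits the bits in $K_j$.

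**Definition 4.** An *$n$-windowing* consists of a partition $I_1,\dots,I_J$ of $[N]$ with $|I_j|\le n$ and $J\le3N/n$, disjoint sets $K_j\subseteq[k]$, and functions $\Gamma_j,F_j$ of the received word $y$. Empty sets are allowed. The following must hold.

(a) $\Gamma_j$ is determined by $(y(I_i),F_i)_{i<j}$.

(b) $\Gamma_j$ does not change when $y(I_j)$ is altered.

(c) $\hat M(K_j)$ is determined by $(\Gamma_j,y(I_j),F_j)$.

(d) There are numbers $f_j$ with $\sum_jf_j\le N/\chi$, and sets $\mathcal F_j$ of size at most $2^{f_j}$, such that $H(F_j)\le f_j$ and $\Pr(F_j\notin\mathcal F_j)\le2^{-L}$.

The next lemma says that a short window learns little from its own symbols about the bits it emits. A reliable decoder can do without a small random sample of those symbols. If the emitted bits were informative about the sample, the channel outputs would be predictable from one another, and this costs rate.

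**Lemma 2.** *There are constants $a>0$ and $L_0$ with the following property. If $L\ge L_0$ and $n$ is an integer with $wL/2\le n\le\min(N,a\chi^2L)$, then every $n$-windowing of a $(\chi,L)$-scheme satisfies*
$$\sum_j\tilde I\big(\hat M(K_j);Y(I_j)\big)\le k/4 .$$

*Proof.* Write $M_j=\hat M(K_j)$. For $S\subseteq[N]$ and a random variable $U$, define the conditional divergence
$$\Delta(S|U)=\tilde{\mathbb E}\Big[-\sum_{i\in S}\log Q(Y_i)\Big]-\tilde H(Y(S)|U)\ \ge0 .$$
It obeys the chain rule. Conditioning on a further variable $U'$ increases it by $\tilde I(Y(S);U'|U)$.

*Step 1: the total divergence is small.* Let $\iota=\sum_i\log\big(W(Y_i|X_i)/Q(Y_i)\big)$. Given the message, its terms are independent and bounded, each with mean $C$. Hence $\mathbb E|\iota-NC|=O(\sqrt N)$. If $x$ is the codeword of $\hat M(y)$, then $\tilde P(y)\le2^{1-k}W^N(y|x)$. Therefore
$$\Delta([N])\le1-k+\tilde{\mathbb E}\,\iota\le N/\chi+O(\sqrt N).\tag{2}$$

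*Step 2: a random sample can be overwritten.* Put $\tau=\sqrt{wL/(2n)}\le1$. Form $S_j\subseteq I_j$ by selecting each index with probability $\tau$, independently of everything else. Let $Y^j$ be $Y$ with the symbols in $S_j$ replaced by $y_0$. Define
$$F'_j=\begin{cases}F_j(Y^j)&\text{if }\hat M(Y^j)=M\text{ and }F_j(Y^j)\in\mathcal F_j,\\ \bot&\text{otherwise.}\end{cases}$$

Fix $i\in I_j$ and condition on $i\in S_j$. Given the message, the likelihood ratio of the law of $Y^j$ to that of $Y$ is a product over coordinates. The factor at $i$ has second moment at most $1/w$. At any other coordinate of $I_j$, with input $x$, the second moment is
$$1-\tau^2+\tau^2/W(y_0|x)\le1+\tau^2/w.$$
The ratio thus has second moment at most $e^{L/2}/w$. For the unaltered word, the probability of a decoding error or of $F_j\notin\mathcal F_j$ is at most $2^{1-L}$. By Cauchy–Schwarz and (1),
$$\tilde P(F'_j=\bot\mid i\in S_j)\le2\sqrt{2^{1-L}e^{L/2}/w}\le\gamma:=3w^{-1/2}e^{-L/11}.\tag{3}$$

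*Step 3: the sampled symbols are nearly unpredictable.* Fix all the sets $S_j$. Reveal variables in the order
$$Y(I_1\setminus S_1),\ F'_1,\ Y(S_1),\ F_1,\ Y(I_2\setminus S_2),\ F'_2,\ Y(S_2),\ F_2,\ \dots$$
and let $\Pi_j$ be everything preceding $Y(S_j)$. We have $\tilde H(F'_j)\le f_j+1$ and $\tilde H(F_j)\le2f_j$, so
$$\tilde H(Y)\le\sum_j\Big[\tilde H(Y(I_j\setminus S_j))+\tilde H(Y(S_j)|\Pi_j)+3f_j+1\Big].$$
Since $\Delta(I_j\setminus S_j)\ge0$, this gives
$$\sum_j\Delta(S_j|\Pi_j)\le\Delta([N])+3N/\chi+J.\tag{4}$$

By (a), $\Pi_j$ determines $\Gamma_j(Y)$, which equals $\Gamma_j(Y^j)$ by (b). It also determines $Y^j(I_j)$ and $F'_j$. Under $\tilde P$, property (c) therefore shows that $\Pi_j$ determines $M_j$ whenever $F'_j\ne\bot$. Hence
$$\Delta(S_j|\Pi_j,M_j)\le\Delta(S_j|\Pi_j)+|S_j|\log|\mathcal Y|\cdot\tilde P(F'_j=\bot\mid S_j).\tag{5}$$

*Step 4: averaging over the sample.* Apply the chain rule and drop some conditioning to get
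$$\Delta(S_j|\Pi_j,M_j)\ge\sum_{i\in S_j}\Delta\big(\{i\}\,\big|\,M_j,\,Y(I_j\cap[i-1])\big).$$
The summands do not depend on the sample. The average of the right side is therefore $\tau\Delta(I_j|M_j)$, which is at least $\tau\tilde I(M_j;Y(I_j))$. By (3), the last term of (5) has average at most $\tau\gamma|I_j|\log|\mathcal Y|$. Combining this with (2) and (4),
$$\sum_j\tilde I(M_j;Y(I_j))\le\frac{4N/\chi+O(\sqrt N)+J}{\tau}+\gamma N\log|\mathcal Y| .$$

The bound $n\le a\chi^2L$ gives $1/(\chi\tau)=O(\sqrt a)$. The bounds $1\le n\le N$ and $J\le3N/n$ give $(\sqrt N+J)/\tau=O(N/\sqrt L)$. The right side is thus $N\cdot O(\sqrt a+L^{-1/2})$. For small $a$ and large $L_0$, it is at most $CN/8\le k/4$. ∎

The word $(y_0,\dots,y_0)$ has probability at least $w^N$ under every message, so $2^{-L}\ge w^N/2$. Since $w\log(1/w)\le1$, this implies $N\ge wL/2$. Enlarging $L_0$, we may therefore assume
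$$k\ge16,\qquad 2^{-L_0}N\le k/32 .$$
As a first consequence we recover the familiar order of the minimum block length [12].

**Corollary 1.** *A $(\chi,L)$-scheme with $L\ge L_0$ has $N>a\chi^2L$.*

*Proof.* Otherwise apply Lemma 2 with $n=N$, one window, $K_1=[k]$, and constant $\Gamma_1,F_1$. It gives $k-1\le\tilde H(\hat M)\le k/4$, a contradiction. ∎

### B. Decoder Circuit Lower Bounds

Fix $\chi_0\ge2$ with $a\chi_0^2\ge2$. All of our energy lower bounds follow from one geometric statement.

**Theorem 1.** *Consider a $(\chi,L)$-scheme with $\chi\ge\chi_0$. Suppose either that the decoder is scheduled and $L\ge L_0$, or that it is data-driven and $L=L_0$. Let $\mathcal P$ be its set of input pins or its set of output pins. Then some axis-parallel square of side $O(\chi\rho)$ contains $\Omega(\chi^2L)$ nodes that are within distance $O(\rho)$ of $\mathcal P$.*

*Proof.* Let $n=\lfloor a\chi^2L\rfloor$. By Corollary 1 and the choice of $\chi_0$, this value is admissible in Lemma 2.

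*Two cuts.* For $0\le r<\lceil64\rho/C\rceil$, let $Z_r$ be the set of nodes within distance $r$ of $\mathcal P$. A transmission of length $d$ has exactly one endpoint in $Z_r$ for at most $d$ values of $r$. So for some $Z=Z_r$, the transmissions entering or leaving $Z$ have total weight at most
$$C\beta/(64\rho)\le k/32.\tag{6}$$

Next, divide the plane into square *boxes* of side $g=\lceil2^{L_0}\chi\rho\rceil$, with a uniformly random offset. A transmission of length $d$ joins different boxes with probability at most $d/g$. Fix an offset for which the transmissions between boxes have total weight at most
$$\beta/g\le2^{-L_0}N/\chi\le k/32.\tag{7}$$
Let $\nu$ be the largest number of nodes of $Z$ in one box. It suffices to show $\nu=\Omega(n)$.

*The windows.* Assign each step to the box in which it occurs, a transmission being assigned to the box of its receiver. Call a box large if at least $n/2$ symbols are injected into it.

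Cut the steps of a large box into windows immediately before its $(n+1)$st, $(2n+1)$st, … injections, and number these windows in time order. All but the first are called *continuing*. Pool the other boxes into groups with at most $n$ injections each, so that all groups but one have at least $n/2$. All the steps of a group form one window. There are at most $2N/n+1\le3N/n$ windows, of which at most $N/n$ are continuing.

For window $j$, define:

- $I_j$ as the indices of the symbols injected;
- $F_j$ as the bits carried by its transmissions between boxes;
- $K_j$ as the indices of the bits emitted by nodes of $Z$;
- $\Gamma_j$ as the contents of the box at the start of the window if it is continuing, and a constant otherwise.

Replaying the steps of each box proves (a) and (c). The state $\Gamma_j$ is reached before any symbol of $I_j$ has entered the circuit, which proves (b).

For (d), let $f_j$ be $2^{L_0}$ times the total weight of $F_j$. Then $H(F_j)\le2^{-L_0}f_j$, and (7) gives $\sum_j f_j\le N/\chi$. In a scheduled circuit $F_j$ has at most $f_j$ bits, so $\mathcal F_j$ can contain all its values. In a data-driven circuit, let $\mathcal F_j$ contain the values of probability at least $2^{-f_j}$. Markov's inequality for $-\log P(F_j)$ gives $\Pr(F_j\notin\mathcal F_j)\le2^{-L_0}$. So Lemma 2 applies.

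*Counting information.* To compute $\hat M(K_j)$ it is enough to replay the steps of window $j$ at the nodes of $Z$. This requires $Y(I_j)$, $F_j$, and the bits entering $Z$ during the window. A continuing window also requires at most $b\nu$ bits of initial contents. By (1), (6) and (7),
$$\sum_j\tilde H\big(\hat M(K_j)\,\big|\,Y(I_j)\big)\le b\nu N/n+k/8 .$$

If $\mathcal P$ is the set of output pins, no bits are emitted outside $Z$. If it is the set of input pins, such bits are determined by the transmissions leaving $Z$, so they have $\tilde H\le k/16$. Adding the bound of Lemma 2,
$$k-1\le\tilde H(\hat M)\le\frac k{16}+\frac k4+\frac k8+\frac{b\nu N}{n}.$$
Since $k\ge16$, it follows that $\nu\ge kn/(2bN)\ge Cn/(4b)$. ∎

**Theorem 2.** *Let $\chi\ge\chi_0$ and $L\ge L_0$. Suppose the decoder of a $(\chi,L)$-scheme has at most $p$ input pins, or at most $p$ output pins. If it is scheduled, then*
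$$E/k\ge\Omega\big(\sqrt L\,(1+\chi/\sqrt p)\big).\tag{8}$$
*If in addition it has perimeter pins, then*
$$E/k\ge\Omega\big(\sqrt L\,(\sqrt\chi+\chi/\sqrt p)\big).\tag{9}$$
*For a data-driven decoder, the same bounds hold with $\sqrt L$ replaced by $1/\log(2/q)$.*

*Proof.* We bound the number of nodes in Theorem 1 from above in three ways.

The whole square has $O(\chi^2\rho^2)$ grid squares, so $\rho=\Omega(\sqrt L)$.

Only $O(p\rho^2)$ grid squares are within distance $O(\rho)$ of $p$ pins, so $\rho=\Omega(\chi\sqrt{L/p})$.

Perimeter pins lie on four axis-parallel lines. The $O(\rho)$-neighborhood of these lines meets the square in $O(\rho\cdot\chi\rho)$ grid squares, so $\rho=\Omega(\sqrt{\chi L})$.

Now apply Lemma 1. In the data-driven case, use the fact that a $(\chi,L)$-scheme is also a $(\chi,L_0)$-scheme. ∎

## V. Upper Bounds

### A. A Pruned Polar Code

A *source* $V=(X,Y)$ is a uniform bit $X$ with finite-valued side information $Y$. Put
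$$H(V)=H(X|Y),\qquad z(V)=\min\{H(V),1-H(V)\},\qquad\varphi(V)=\big(\log(1/z(V))\big)^{-1/2},$$
with $\varphi=0$ when $z=0$. Note that $\varphi\le1$.

Take $\ell$ independent copies of $V$ and an invertible binary $\ell\times\ell$ matrix $G$, and let $U=GX^\ell$. The *children* of $V$ are the sources
$$V_i=\big(U_i,\,(Y^\ell,U_1,\dots,U_{i-1})\big),\qquad i\in[\ell].$$
Their entropies sum to $\ell H(V)$.

**Lemma 3.** *There is an absolute constant $c_0$ such that, for every $\ell\ge2$ and every source $V$ with $z(V)>0$, some $G$ gives*
$$\sum_i\varphi(V_i)\le c_0\sqrt\ell\,(\log\ell)^{3/2}\,\varphi(V).$$

*Proof.* See Appendix A. ∎

Fix $0<\eta\le1/8$ and a perfect square $\ell\ge4$ with $c_0(\log\ell)^{3/2}\le\ell^\eta$. Let $N=\ell^t$ be the least power of $\ell$ that is at least $(\chi^2L)^{1+4\eta}$, and put $\Lambda=L+\log(3N)$. In this section, $x\lesssim y$ means $x=O(yN^{c\eta})$ for an absolute constant $c$. This notation absorbs powers of $\log N$.

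Grow a tree of sources whose root is the channel with uniform input. Call a vertex *open* if $z>2^{-\Lambda}$. The root is open for large $\chi$. Split each open vertex $v$ of depth less than $t$ into children $v1,\dots,v\ell$, using a matrix $G_v$ from Lemma 3.

The values of $\varphi$ at depth $s$ sum to at most $\ell^{(1/2+\eta)s}$, and an open vertex has $\varphi>\Lambda^{-1/2}$. The number of open vertices at depth $s$ is therefore at most
$$D_s:=\min\big\{\ell^s,\ N^\eta\sqrt{\Lambda\ell^s}\big\}\lesssim\sqrt{L\ell^s}.\tag{10}$$

Divide $[N]$ into consecutive *level-$s$ blocks* of $\ell^s$ coordinates. A vertex $v$ of depth $s$ has one bit $x_{v,B}$ for each level-$s$ block $B$. The bits of the root are the code symbols. If $v$ is split at depth $s-1$, and the level-$s$ block $B$ has sub-blocks $B_1,\dots,B_\ell$, set
$$(x_{v1,B},\dots,x_{v\ell,B})^{\mathsf T}=G_v\,(x_{v,B_1},\dots,x_{v,B_\ell})^{\mathsf T}.\tag{11}$$
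The leaf bits are then in linear bijection with $\{0,1\}^N$. Leaves with $H\le2^{-\Lambda}$ carry the message. All other leaf bits are frozen to zero.

Conservation of entropy gives
$$C=\sum_{\text{leaves }v}\ell^{-\mathrm{depth}(v)}\big(1-H(v)\big).$$
A frozen leaf either has $1-H\le2^{-\Lambda}$ or is open at depth $t$. Since $(1+4\eta)(\eta-\frac12)\le-\frac12-\frac\eta2$, the rate satisfies
$$C-R\le2^{-\Lambda}+D_t/N=O\Big(\chi^{-1}(\chi^2L)^{-\eta/2}\sqrt{\log(\chi^2L)}\Big).$$
This is at most $C/\chi$ for all sufficiently large $\chi$, uniformly in $L$.

### B. Decoding

Give each block a processor, joined to the processors of its sub-blocks by a constant number of wires. A level-0 processor supplies the log-likelihood ratio (LLR) of its symbol. The processor of a level-$s$ block $B$ visits the open vertices $v$ of depth $s-1$ in lexicographic order, and for each does the following.

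1. It receives the LLRs of $x_{v,B_1},\dots,x_{v,B_\ell}$ from below.
2. For $i=1,\dots,\ell$, it computes the LLR of $x_{vi,B}$ given the preceding $i-1$ bits. A frozen bit is set to zero. A message bit is decided by the sign and stored. If $vi$ is split, the LLR is sent up and the processor waits for the bit to return.
3. It inverts (11) and sends one bit down to each sub-block.

This is successive cancellation, with all blocks of a level working in parallel.

Words of $O(\log N)$ bits suffice, whatever the value of $L$. To see this, use natural logarithms and represent infinite LLRs by special symbols. When earlier decisions are correct, an update is the logarithm of a ratio of two sums, each of at most $2^\ell$ exponentials. Infinite inputs only remove terms. A finite output has partial derivatives in $[-1,1]$, and its magnitude is at most $\ell$ plus the sum of the finite input magnitudes. Finite LLRs are therefore $O(N)$. Evaluating the channel LLRs and every update to within $1/(4N)$ gives error at most $2\ell^s/(4N)<1$ at level $s$. Each update takes polylogarithmic area and time.

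Suppose first that the channel inputs are independent and uniform, and that all earlier bits are supplied correctly. A message leaf $v$ can then be decided wrongly only if the exact posterior probability of its true bit is at most $1/(1+e^{-1})$. By Markov's inequality this event has probability at most
$$H(v)/\log(1+e^{-1})\le3\cdot2^{-\Lambda}.$$
By linearity and channel symmetry, its probability is the same for every transmitted word, as in [14]. A union bound over the first wrong decision gives $P_{\mathrm e}\le3N2^{-\Lambda}=2^{-L}$.

A level-$s$ processor stores $O(D_s)$ bits, consisting of its kernels, the types of their children, and its decoded bits. We arrange this memory as an H-tree [21], in which an access activates one path from the root. The side of the processor and the energy of an access are both $\sqrt{D_s}\,\mathrm{polylog}\,N$.

The sequence of operations does not depend on the data. Local counters generate it, and a waiting processor stays idle until a pulse arrives on a wire. The circuit is thus scheduled, and the bounds below include its control.

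### C. Layouts

**Square layout.** Lay out a level-$s$ block as a $\sqrt\ell\times\sqrt\ell$ array of its sub-blocks, with a margin for its own processor and channels for its wires. Since $D_s\le\ell^s$, its side satisfies
$$\sigma_s\le\sqrt\ell\,\sigma_{s-1}+\ell^{s/2}\,\mathrm{polylog}\,N,$$
and so $\sigma_s\lesssim\ell^{s/2}$. Each of the $N/\ell^s$ processors at level $s$ exchanges $O(D_s)$ words with its sub-blocks, over wires of length $O(\sigma_s)$. By (10), the energy of level $s$ is
$$\lesssim\frac N{\ell^s}\,D_s\,\ell^{s/2}\lesssim N\sqrt L.\tag{12}$$

Let $u\ge0$ be least with $\ell^u\ge N/p$. Call the level-$u$ blocks *tiles*, and give each tile one pin. There are at most $p$ pins. Symbols enter a tile through its pin and travel down its processor tree. Bits decoded within the tile leave by the same route. Each trip costs $\lesssim\ell^{u/2}$.

A processor above level $u$ sends its decoded bits down to the first tile of its block. Their transport to that tile obeys the bound (12). Summing over the $O(\log N)$ levels,
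$$E/k\lesssim\sqrt L+\ell^{u/2}\lesssim\sqrt L\,(1+\chi/\sqrt p).$$

**Perimeter layout.** Now let $u$ be least with $\ell^u\ge\max(N/p,\sqrt{NL})$. Then $u\le t$, and $D_s\lesssim\ell^u$ for every $s$. Each tile, laid out as above, and each processor above level $u$ therefore fits in a square cell of a common side $\lesssim\ell^{u/2}$.

Place these cells in one row, in post-order of the processor tree, with the pins on the bottom edge. A level-$s$ block occupies at most $2\ell^{s-u}$ consecutive cells. Route the wires between cells above the row, using a constant number of tracks per level. At a level $s>u$ they have length $\lesssim\ell^{s-u/2}$, so the energy of that level is
$$\lesssim\frac N{\ell^s}\,D_s\,\ell^{s-u/2}\lesssim\frac{N\sqrt{NL}}{\ell^{u/2}}\le N\ell^{u/2}.$$
The lower levels and the input and output are handled as before. Hence
$$E/k\lesssim\sqrt L+\ell^{u/2}\lesssim\sqrt L\,(\sqrt\chi+\chi/\sqrt p).$$

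### D. Encoding

The encoder uses one processor per level and treats the blocks depth first. To encode a level-$s$ block $B$, processor $s$ is given the bits of $B$ at the split vertices of depth $s$. There are none when $s=t$. It completes each left side of (11) with frozen zeros and with message bits read from the pin. It applies the matrices $G_v^{-1}$, stores the results, and calls processor $s-1$ on each sub-block in turn. Processor 0 emits the code symbols.

Processor $s$ stores $O(D_s)$ bits and performs $O(D_s)$ operations per block. Place the processors in a row beside the pin, in increasing order of $s$. Since $D_s$ is increasing, an operation at level $s$ costs $\lesssim\sqrt{D_s}$, including any trip from the pin. Using both bounds in (10), the energy of level $s$ is
$$\lesssim\frac N{\ell^s}\,D_s\sqrt{D_s}\lesssim\frac N{\ell^s}\sqrt{L\ell^s}\,\sqrt{\ell^s}=N\sqrt L .$$

Replacing $\eta$ by a sufficiently small multiple of itself, we have proved the following.

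**Theorem 3.** *For every $\eta>0$, every sufficiently large $\chi$ and every $L\ge L_0$, there is a linear code of length $O((\chi^2L)^{1+\eta})$ and rate at least $C(1-1/\chi)$ with the following scheduled circuits.*

1. *For each integer $p\ge1$, a decoder with at most $p$ pins, block error probability at most $2^{-L}$, and $E/k=O\big((\chi^2L)^\eta\sqrt L\,(1+\chi/\sqrt p)\big)$.*
2. *For each integer $p\ge1$, a decoder with at most $p$ perimeter pins, block error probability at most $2^{-L}$, and $E/k=O\big((\chi^2L)^\eta\sqrt L\,(\sqrt\chi+\chi/\sqrt p)\big)$.*
3. *An encoder with one pin and $E/k=O\big((\chi^2L)^\eta\sqrt L\big)$.*

## VI. Energy Scaling Near Capacity

Let $\mathcal E(\chi,L,p)$ be the infimum of $E/k$ over the scheduled decoders of all $(\chi,L)$-schemes with at most $p$ pins. Define $\mathcal E_{\mathrm{per}}$ in the same way for perimeter pins. Theorems 2 and 3 determine both.

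**Corollary 2.** *As $\chi\to\infty$, uniformly in $L\ge L_0$ and $p\ge1$,*
$$\mathcal E=(\chi^2L)^{o(1)}\sqrt L\Big(1+\frac\chi{\sqrt p}\Big),\qquad \mathcal E_{\mathrm{per}}=(\chi^2L)^{o(1)}\sqrt L\Big(\sqrt\chi+\frac\chi{\sqrt p}\Big).$$

By Corollary 1 and the block length in Theorem 3, the least energy per block is $(\chi^2L)^{1+o(1)}$ times these quantities. Fixing $L$ gives the table in Section I.

At the level of exponents, additional perimeter pins help until $p$ reaches $\chi$. Interior pins continue to help until $p$ reaches $\chi^2$. With one pin and fixed $L$, encoding needs only $\chi^{o(1)}$ energy per bit, while every scheduled decoder of every code needs $\Omega(\chi)$.

These results are consistent with the $\Omega(N^{3/2})$ bounds of [1]. Those bounds concern the full polar transform and its butterfly decoding graph, neither of which is used here.

## VII. Future Work

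The factor $(\chi^2L)^{o(1)}$ in Corollary 2 remains undetermined. Our kernels come from a probabilistic argument, and the constants grow rapidly as $\eta$ decreases.

For data-driven circuits, we have not removed the factor $\log(2/q)$ or determined the dependence on $L$. Continuous output alphabets and data-dependent input and output times are not covered.

Finally, our upper bounds rely on idle hardware being free. With $q=1$ and unrestricted pins, we do not know whether the energy per bit must grow polynomially in $\chi$.

## Appendix A: Proof of Lemma 3

Write $H=H(V)$ and $z=z(V)$, and choose $G$ uniformly among invertible matrices. For a fixed nonzero vector $x$ and $0\le m\le\ell$, each of the following events has probability at most $2^{-m}$:

- the first $m$ coordinates of $Gx$ vanish;
- $x^{\mathsf T}$ lies in the span of the first $\ell-m$ rows of $G$.

We also use Fano's inequality in the form that a bit which can be guessed with error probability $\pi$ has conditional entropy at most $2\sqrt\pi$.

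*Case 1: $z\ge\ell^{-8}$.* The variable $\xi=-\log P(X|Y)$ is nonnegative, has mean $H$, and satisfies $\mathbb E\,2^\xi\le2$. Let $\Xi$ be the sum of its $\ell$ copies. Bernstein's inequality gives, with an absolute constant $c$,
$$\Pr(|\Xi-\ell H|>r)\le2e^{-r^2/(c\ell)},\qquad0\le r\le\ell .$$
Fix $i$ and take $r=|i-\ell H|/2$.

If $i>\ell H$, list the words with posterior probability at least $2^{-\ell H-r}$. There are at most $2^{\ell H+r}$ of them. Guess $X^\ell$ to be a listed word consistent with $U_1,\dots,U_{i-1}$. Averaged over $G$, this fails with probability at most $2e^{-r^2/(c\ell)}+2^{1-r}$. Fano's and Jensen's inequalities then bound $\mathbb E_GH(V_i)$.

If $i\le\ell H$, apply the leftover hash lemma to the words with posterior probability at most $2^{-\ell H+r}=2^{-i-r}$. Averaged over $G$ and $Y^\ell$, the conditional law of $(U_1,\dots,U_i)$ is within total variation $2e^{-r^2/(c\ell)}+2^{-r/2}$ of uniform. A bit with probabilities $(\pi,1-\pi)$ has entropy at least $1-|2\pi-1|$. So $\mathbb E_G[1-H(V_i)]$ is at most twice this distance.

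In both situations $\mathbb E_G\,z(V_i)\le c'e^{-(i-\ell H)^2/(c'\ell)}$ for an absolute constant $c'$. By Markov's inequality and a union bound, some $G$ satisfies
$$z(V_i)\le2c'\ell\,e^{-(i-\ell H)^2/(c'\ell)}\quad\text{for all }i .$$
Apart from the $O(\sqrt{\ell\log\ell})$ indices nearest $\ell H$, this gives $\varphi(V_i)=O(\sqrt\ell/|i-\ell H|)$. Hence $\sum_i\varphi(V_i)=O(\sqrt\ell\log\ell)$. The claim follows because $\varphi(V)\ge(8\log\ell)^{-1/2}$.

*Case 2: $z<\ell^{-8}$.* For $0\le m<\ell$, put
$$\delta_m=\max\{1,\lfloor m/\log(2\ell)\rfloor\}=\Omega\big((m+1)/\log\ell\big).$$
At most $2^m/(2\ell)$ nonzero vectors have weight below $\delta_m$.

Suppose $H=z$. By a union bound, choose $G$ so that, for every $m$, the null space of its first $m$ rows has minimum distance at least $\delta_m$. The hard decisions on $X_1,\dots,X_\ell$ err independently, each with probability at most $z$. Given $U_1,\dots,U_{i-1}$, they can be corrected unless at least $j=\lceil\delta_{i-1}/2\rceil$ of them are wrong. Therefore
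$$H(V_i)\le2(\ell z)^{j/2}\le z^{j/4}\le z^{\delta_{i-1}/8}.$$

Suppose instead that $1-H=z$. Choose $G$ so that, for every $m$, the span of its first $\ell-m$ rows has minimum distance at least $\delta_m$. By Pinsker's inequality, the bias $\mu=P(0|Y)-P(1|Y)$ has $\mathbb E\mu^2\le2z$. The divergence of $(U_1,\dots,U_i)$ from uniform is at most twice the sum of the squared biases of its nonzero parities, by Parseval's identity. Summing over the nonzero $x$ in the span of the first $i$ rows,
$$1-H(V_i)\le i-H(U_1,\dots,U_i|Y^\ell)\le2\sum_x(2z)^{\mathrm{wt}(x)}\le2\sum_{j\ge\delta_{\ell-i}}(2\ell z)^j\le z^{\delta_{\ell-i}/2}.$$

In either situation,
$$\sum_i\varphi(V_i)\le\sqrt8\,\varphi(V)\sum_{m=0}^{\ell-1}\delta_m^{-1/2}=O\big(\sqrt{\ell\log\ell}\big)\,\varphi(V).\qquad∎$$
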